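\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\opn}[1]{|||#1|||_1}

\begin{document}

\begin{frontmatter}

\title{A sharp threshold for the fusion penalty in de-biased inference for multiple sparse precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fused graphical lasso (FGL) estimates $K$ precision matrices jointly, with a lasso parameter $\lambda$ and a fusion parameter $\rho$. Its de-biased version is known to be asymptotically normal when the total number of edges is well below $\sqrt n$. We ask whether fusion can spoil inference for populations that could each be handled separately. When every population satisfies the irrepresentability condition with margin $\alpha\in(0,1)$, the answer changes at $(K-1)\rho/\lambda=\alpha/(2-\alpha)$. Below this value, the central limit theorem needs only a bound on the degrees, and the number of edges is unrestricted. Above it, there are models of bounded degree with $n^{1/2+\delta}$ edges on which the de-biased test rejects a true null hypothesis with probability tending to one. With $n^{1+\delta}$ edges, the FGL can be inconsistent in spectral norm. Separate graphical lassos succeed on all these models, and a new oracle inequality shows that both exponents are optimal. For two populations and $\rho>\lambda$, the same failures occur even if each population consists of independent blocks of bounded size.
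\end{abstract}

\end{frontmatter}

\section{Introduction}

A Gaussian graphical model describes a random vector $\mathbf x\sim N_p(0,\Sigma_0)$ through its precision matrix $\Theta_0=\Sigma_0^{-1}$. Two variables are joined by an edge when the corresponding entry of $\Theta_0$ is non-zero. Questions about the network are therefore questions about entries of $\Theta_0$, and they must often be answered from $n$ observations with $p$ large.

The graphical lasso (Yuan and Lin \cite{YL}; Friedman et al.\ \cite{FHT}) has two kinds of theory. Rothman et al.\ \cite{RBLZ} assumed bounded eigenvalues and obtained rates in terms of the total number of edges $s$. Ravikumar et al.\ \cite{RWRY} added an irrepresentability condition and obtained rates in terms of the maximal degree $d$. Meinshausen \cite{M} and Hein\"avaara et al.\ \cite{HLCH} gave examples in which this condition fails and the wrong graph is selected.

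For several related populations, joint estimators were proposed by Guo et al.\ \cite{GLMZ} and Danaher et al.\ \cite{DWW}. Let $\widehat\Sigma^{[k]}$ be the sample covariance matrix of $n$ centred observations from population $k=1,\dots,K$. The fused graphical lasso (FGL) of \cite{DWW} is the minimizer $\{\widehat\Theta^{[k]}\}$, over positive-definite matrices, of
\begin{equation}\label{fgl}
\sum_k\big\{tr(\widehat\Sigma^{[k]}\Theta^{[k]})-\log\det\Theta^{[k]}\big\}
+\lambda\sum_k\|(\Theta^{[k]})^-\|_1+\rho\sum_{k<l}\|(\Theta^{[k]}-\Theta^{[l]})^-\|_1,
\end{equation}
where $\Theta^-$ is the off-diagonal part of $\Theta$.

Tests for single entries can be built on nodewise regression (Ren et al.\ \cite{RSZZ}; Xia et al.\ \cite{XCC}) or on de-biasing. Jankov\'a and van de Geer \cite{JG15,JG18} showed that the de-biased graphical lasso is asymptotically normal under irrepresentability if $d=o(\sqrt n/\log p)$; see \cite[Theorem 5]{JG18}. Zhang, Bai, Li and Yang \cite{ZBLY} introduced the de-biased FGL. Their central limit theorem assumes $\lambda\asymp\rho\asymp\sqrt{\log p/n}$ and needs no irrepresentability. It requires $(p+s)\sqrt d=o(\sqrt n/\log p)$, or $s\sqrt d=o(\sqrt n/\log p)$ for a weighted version, which excludes even a chain on $\sqrt n$ vertices. Bhowal et al.\ \cite{BPBD} studied de-biasing for the group penalty.

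This leaves a basic question. Suppose that every population satisfies the assumptions under which separate de-biased graphical lassos are valid. How much fusion can be added without losing validity? We show that the answer is governed by the fusion ratio $r$ and the irrepresentability margin $\alpha$, through the comparison of
\[
r=\frac{(K-1)\rho}{\lambda}\qquad\text{with}\qquad r_\alpha=\frac{\alpha}{2-\alpha}.
\]
If $r<r_\alpha$, the degree condition suffices. If $r>r_\alpha$, irrepresentability and bounded degree give essentially no protection in the worst case. The test then needs $s\le n^{1/2+o(1)}$, and spectral consistency needs $s\le n^{1+o(1)}$, just as for arbitrary well-conditioned models. Thus the constant hidden in $\lambda\asymp\rho$ decides whether the test needs $\log^2p$ or nearly $p^2$ observations on graphs of bounded degree.

Our positive results adapt the convexity argument of \cite{RBLZ} and the primal--dual witness argument of \cite{RWRY}. The main work is the converse. We construct a network that the irrepresentability condition does not detect, but that spreads a few false edges per variable, created by fusion, until an unbounded number of them meet at one variable. It uses a classical family of bent functions \cite{McF,Ro} and the path formula for decomposable graphs \cite{La}.

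Section 2 states the results, and Section 3 constructs the examples. The proofs are in the Appendix.

\section{Main results}

For a matrix $X$, we write $X_i$ for its $i$th column and $X^+=X-X^-$ for its diagonal part. The entrywise norms are $\|X\|_1$, $\|X\|_F$ and $\|X\|_\infty$. The spectral norm is $\|X\|_2$, and $\opn X=\max_i\|X_i\|_1$. For a set $E$ of index pairs, $X_E$ is obtained by setting the entries outside $E$ to zero.

Let $E_k$ be the support of $\Theta_0^{[k]}$, including the diagonal. Let $d$ be the largest number of elements in a row of any $E_k$, and let $s$ be one plus the number of off-diagonal pairs in $\bigcup_kE_k$. Put
\[
\bar p=\max(p,n),\qquad \lambda_0=\sqrt{\log\bar p/n},\qquad \Delta^{[k]}=\widehat\Theta^{[k]}-\Theta_0^{[k]}.
\]
Limits are taken as $n\to\infty$, and the models may depend on $n$. The positive constants $c,C$ do not depend on $n$ or $p$.

\begin{condition}[Bounded eigenvalues]\label{c1}
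The observations are independent. Those of population $k$ have law $N(0,\Sigma_0^{[k]})$, and the eigenvalues of $\Sigma_0^{[k]}$ lie in $[1/L,L]$.
\end{condition}

\begin{condition}[Tuning]\label{c2}
$\lambda=A\lambda_0$ and $(K-1)\rho=r\lambda$, where $K\ge2$, $A\ge1$ and $r\ge0$ are fixed.
\end{condition}

Following \cite{ZBLY}, define the de-biased estimator and its remainder $\Upsilon^{[k]}$ by
\[
\widehat\Theta_d^{[k]}=2\widehat\Theta^{[k]}-\widehat\Theta^{[k]}\widehat\Sigma^{[k]}\widehat\Theta^{[k]}
=\Theta_0^{[k]}-\Theta_0^{[k]}(\widehat\Sigma^{[k]}-\Sigma_0^{[k]})\Theta_0^{[k]}+\Upsilon^{[k]}.
\]
Fix $(a_1,\dots,a_K)\ne0$, with the populations numbered so that $|a_1|=\max_k|a_k|$. The studentized statistic is
\[
\mathcal T_{ij}=\frac{\sqrt n}{\hat\sigma_{ij}}\sum_ka_k\big(\widehat\Theta_d^{[k]}-\Theta_0^{[k]}\big)_{ij},\qquad
\hat\sigma_{ij}^2=\sum_ka_k^2\big\{\widehat\Theta^{[k]}_{ii}\widehat\Theta^{[k]}_{jj}+(\widehat\Theta^{[k]}_{ij})^2\big\}.
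\]
We call the de-biased FGL \emph{valid} if $\max_k\|\Upsilon^{[k]}\|_\infty=o_p(n^{-1/2})$ and $\mathcal T_{ij}\to_DN(0,1)$ along every sequence of pairs $(i,j)$.

The weighted FGL applies (\ref{fgl}) to the sample correlation matrices, giving $\widehat\Theta_R^{[k]}$. It returns $(\widehat W^{[k]})^{-1}\widehat\Theta_R^{[k]}(\widehat W^{[k]})^{-1}$, where $(\widehat W^{[k]})^2=(\widehat\Sigma^{[k]})^+$. All four theorems below hold for both the weighted and the unweighted estimator.

\subsection{Oracle inequality}

We begin with a bound that holds for every fusion ratio.

\begin{thm}\label{global}
Assume Conditions \ref{c1} and \ref{c2}, with $A\ge A_0(L)$ and $s\lambda^2\to0$. With probability tending to one, for all $k$,
\[
\|\Delta^{[k]}\|_2\le C\sqrt s\,\lambda,\qquad \opn{\Delta^{[k]}}\le Cs\lambda .
\]
If $s=o(\sqrt n/\log\bar p)$, the de-biased FGL is valid.
\end{thm}

\begin{rmk}
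Compared with \cite{ZBLY}, this removes the term $p$, the factor $\sqrt d$ and the upper limit on $\rho/\lambda$ in the oracle inequality. In particular, weighting is not needed for $p\gg n$.
\end{rmk}

\subsection{Asymptotic property below the threshold}

The next condition is the one used in \cite{RWRY,JG18}. It concerns each population alone and assumes no relation between their graphs. For the weighted estimator, it is imposed on the correlation matrices.

\begin{condition}[Irrepresentability with margin $\alpha$]\label{c3}
For each $k$, with $\Gamma=\Sigma_0^{[k]}\otimes\Sigma_0^{[k]}$,
\[
\max_{e\notin E_k}\|\Gamma_{eE_k}(\Gamma_{E_kE_k})^{-1}\|_1\le1-\alpha,\qquad
\opn{\Sigma_0^{[k]}}\le L,\qquad \opn{(\Gamma_{E_kE_k})^{-1}}\le L .
\]
\end{condition}

\begin{thm}\label{safe}
Assume Conditions \ref{c1}--\ref{c3}, with $\alpha\in(0,1]$, $r<r_\alpha$, $A\ge A_0(L,\alpha,r)$ and $d\lambda\to0$. With probability tending to one, every $\widehat\Theta^{[k]}$ is supported on $E_k$ and $\|\Delta^{[k]}\|_\infty\le C\lambda$. If $d=o(\sqrt n/\log\bar p)$, the de-biased FGL is valid.
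\end{thm}

The value $r_\alpha$ arises as follows. Fusion can raise the shrinkage of a true edge to $(1+r)\lambda$, and a fraction $1-\alpha$ of this can be passed to a non-edge. Fusion can also lower the threshold for selecting that non-edge to $(1-r)\lambda$. The inequality $(1-\alpha)(1+r)<1-r$ is equivalent to $r<r_\alpha$.

\subsection{Failure above the threshold}

Selecting some false edges need not harm de-biased inference, as Theorem \ref{global} shows. Our main result is that inference nevertheless breaks down immediately beyond $r_\alpha$.

\begin{thm}\label{unsafe}
Let $K\ge2$, $\alpha\in(0,1)$, $r>r_\alpha$ and $\delta>0$. There are constants $L,d_0,A_0,c>0$ such that the following holds under Condition \ref{c2}, whenever $A\ge A_0$ and $\log p=o(\sqrt n)$.
\begin{enumerate}
\item[(a)] If $p\ge n^{1/2+\delta}$, there are models with $s\le n^{1/2+\delta}$ and pairs $i\ne j$ such that $\Theta^{[k]}_{0ij}=0$ for all $k$, but $|\mathcal T_{ij}|\to\infty$ in probability.
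\item[(b)] If $p\ge n^{1+\delta}$, there are models with $s\le n^{1+\delta}$ such that $P(\|\Delta^{[1]}\|_2\ge c)\to1$.
\end{enumerate}
In both cases the models have unit variances, satisfy Conditions \ref{c1} and \ref{c3}, and have $d\le d_0$. All their non-zero precision entries have absolute value at least $c$.
\end{thm}

By Theorem \ref{safe} with $r=0$, separate graphical lassos with the same $\lambda$ recover these graphs exactly, have spectral error $O_p(\lambda)$ and give valid tests. The failure is therefore caused by fusion. When $\rho>\lambda$, it occurs even if no population has a large connected component.

\begin{thm}\label{cliques}
Let $K=2$, $r=\rho/\lambda>1$ and $\delta\in(0,1)$. The conclusions of Theorem \ref{unsafe} hold with $\alpha=1$. Each of the two graphs is a disjoint union of cliques of size at most $d_0$, and the eigenvalues of both covariance matrices lie in $[1-\delta,1+\delta]$.
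\end{thm}

\begin{rmk}
The proof of Theorem \ref{safe} only needs $E_k$ to contain the support. If the connected components have bounded size, completing them to cliques gives margin $1$. Such models are therefore safe for all $r<1$, and Theorem \ref{cliques} is sharp.
\end{rmk}

\begin{rmk}
For models of bounded degree satisfying Conditions \ref{c1} and \ref{c3}, with $p=n^\zeta$ and $A$ large, the results are summarized below. Consistency refers to the spectral norm.
\begin{center}
\begin{tabular}{llll}\hline
 & $\zeta<1/2$ & $1/2<\zeta<1$ & $\zeta>1$\\\hline
$r<r_\alpha$ & valid, consistent & valid, consistent & valid, consistent\\
$r>r_\alpha$ & valid, consistent & consistent, test can fail & both can fail\\\hline
\end{tabular}
\end{center}
For $K=2$ and $\alpha<2/3$, the unsafe range meets the range $\rho<\lambda/2$ of the oracle inequality in \cite{ZBLY}. The negative results are worst-case statements, and $d_0$ is a very large constant. We do not treat the critical ratio $r=r_\alpha$, small values of $A$, or the converse for $\alpha=1$ and $K>2$.
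\end{rmk}

\section{Construction of the examples}

\subsection{A Boolean function}

For $\nu\ge1$, identify $\mathbb V=\mathbb F_4\times\mathbb F_4^\nu\times\mathbb F_4^\nu$ with $\mathbb F_2^{4\nu+2}$. Let $f(y_0,y,y')=-1$ if $y_0=\langle y,y'\rangle:=\sum_ly_ly_l'$, and let $f=1$ otherwise. For a non-trivial additive character $e$ of $\mathbb F_4$,
\[
f=\tfrac12-\tfrac12\sum_{u\in\mathbb F_4\setminus\{0\}}e(uy_0)\,e(u\langle y,y'\rangle).
\]
Every Fourier coefficient of $e(u\langle y,y'\rangle)$ is $\pm4^{-\nu}$, because averaging over $y$ leaves a single value of $y'$. Hence there is a set $\mathcal A\subset\mathbb V\setminus\{0\}$, of size $b=3\cdot16^\nu$, such that
\begin{equation}\label{fourier}
f(y)=\tfrac12+\sum_{\xi\in\mathcal A}\hat f_\xi(-1)^{\xi\cdot y}\quad(y\in\mathbb V),\qquad |\hat f_\xi|=\eta:=4^{-\nu}/2 .
\end{equation}

\subsection{Cells, links and families}

Fix integers $h\ge2$ and $J\ge1$. Consider a tree whose root, at depth $0$, has one child with label $0$. Each vertex of depth $1,\dots,2J$ has $b$ children, labelled by the elements of $\mathcal A$. The label of a vertex $v$ is denoted $\xi_v$.

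Take one copy of the tree for every $\omega=(\omega_0,\dots,\omega_{2J-1})$ with $\omega_t\in\{1,\dots,h_t\}$. Here $h_t=h$ for even $t$, and $h_t\le h$ will be chosen later for odd $t$. Identify the copies $\omega,\omega'$ of a vertex of depth $t$ if $\omega$ and $\omega'$ differ only in the coordinates $t,t+2,t+4,\dots$. The resulting classes are called \emph{cells}. For each leaf cell $v$, add a further cell $v'$ of the same depth, its \emph{twin}. Every cell carries $q=|\mathbb V|^{h+1}$ variables, indexed by the positions $x=(x_0,\dots,x_h)\in\mathbb V^{h+1}$.

The cells of a parent and a child together determine $\omega$. Thus different edges of the copies join different pairs of cells. We call these pairs \emph{links}, and the \emph{level} of a link is the depth of its parent cell. For each \emph{leaf link} $(u,v)$, of level $2J$, we add the \emph{twin link} $(u,v')$. There are
\[
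m=h^J\ \text{ cells of depth one},\qquad m'=h_1h_3\cdots h_{2J-1}\ \text{ root cells},
\]
and every root cell is linked to every cell of depth one. Each cell lies in at most $m$ copies.

A cell of depth $t+2$ determines both its grandparent cell and the coordinate $\omega_t$. A cell $w$ of depth $t<2J$, all cells with grandparent $w$, and their twins form a \emph{family} of level $t$. A family has at most $1+2hb^2$ cells. Let $H$ be the set of pairs of variables that lie in a common family. Let $E$ consist of $H$ and all pairs of variables, in both orders, whose cells are linked. A row of $H$ has at most $C$ elements and a row of $E$ at most $Cm$, with $C$ independent of $J$.

Define a symmetric sign matrix $F$ on the links. With $x$ in the parent cell, put
\[
F(x,x')=\begin{cases}
(-1)^{\xi_u\cdot x_0}f(x_{\omega_t}+x_0')&\text{on a link $(w,u)$ of level $t<2J$ in copy $\omega$},\\
(-1)^{\xi_v\cdot x_0}&\text{on a leaf link $(u,v)$ and on its twin link}.
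\end{cases}
\]
Let $v$ be a cell of depth $t+2$ that is not a twin, with parent vertex $u$ and grandparent cell $w$. Let $\one_v$ be the indicator vector of $v$, and let $\phi_v$ be the vector supported on $w$ with entries $(-1)^{\xi_u\cdot x_0+\xi_v\cdot x_{\omega_t}}$. Given numbers $\gamma_0,\dots,\gamma_{2J-1}$ and $\kappa\in[0,1)$, the reference covariance is
\begin{equation}\label{ref}
\bar\Sigma=I+B+B^T,\qquad
B=\frac1q\sum_{t=0}^{2J-1}\ \sum_{v\text{ of depth }t+2}\gamma_t\hat f_{\xi_v}\phi_v\one_v^T+\frac\kappa q\sum_{\text{leaves }v}\one_v\one_{v'}^T,
\end{equation}
where $v$ does not range over twins. Put $\bar\Theta=\bar\Sigma^{-1}$ and $\epsilon=\eta\max_t|\gamma_t|$.

The links of level below $2J$ will be non-edges in every population, yet the FGL will select all of them. Informally, the errors on the $b$ links below a vertex add up, through $\bar\Sigma$, to a multiple of $f-\frac12$ on the link above it. The penalty responds only to the sign of this pattern, which is $f$. The non-zero mean of $f$ is then passed to the next level. At the top, $m$ links meet in each root cell.

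\subsection{The two designs}

The numbers $z_0,\dots,z_{2J},z'$ below are the intended subgradients, in units of $\lambda F$, on the links of each level and on the twin links. Put $M=2K(1+r)$, $g=2M+4+2r$, and
\[
\mu_t^0=-z_t/2\quad(t<2J),\qquad \mu_{2J}^0=\frac{\kappa z'-z_{2J}}{1-\kappa^2}.
\]

\begin{itemize}
\item {\bf Design I} (Theorem \ref{unsafe}). Since $r>r_\alpha$, we can choose $\kappa\in(0,1-\alpha)$ with $\kappa(1+r)>1-r$. For population 1, take $z_t=z'=1+r$ for $t<2J$ and $z_{2J}=1-r$, so that $\mu^0_{2J}>0$. Define $\bar\Sigma^{[1]}$ by (\ref{ref}) with $\gamma_t=-g/\mu^0_{t+1}$, and let $E_1$ consist of $H$ and the twin links. For $k\ge2$, take $\bar\Sigma^{[k]}=I$, and let $E_k$ consist of the diagonal and the leaf links.

\item {\bf Design II} (Theorem \ref{cliques}). Omit the twins and put $\kappa=0$. Level $t$ is \emph{owned} by population 1 if $\lfloor t/2\rfloor$ is even, and by population 2 otherwise. For population $k$, define $\bar\Sigma^{[k]}$ by (\ref{ref}) with $z_t=1+r$ and $\gamma_t=-g/\mu^0_{t+1}$ on the levels it owns, and $z_t=1-r$ and $\gamma_t=0$ on the others. The set $E_k$ consists of the diagonal and a clique on each family whose level $k$ owns. The owner of level $2J$ also has a clique on each cell of depth $2J$ together with its children. These cliques are disjoint, because levels $t$ and $t+2$ have different owners and the owner of level $2J$ owns neither of the two preceding levels.
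\end{itemize}

In both designs $E_k\subset E$. Let $P^{[k]}$ vanish on the diagonal and outside $E_k$, and equal $F$ on the links in $E_k$. On the remaining pairs of $E_k$, let it be the sign of $\bar\Theta^{[k]}$, with the sign of zero taken as $1$. For a small constant $\tau>0$,
\begin{equation}\label{model}
\Sigma_0^{[k]}\text{ is the correlation matrix associated with }(\bar\Theta^{[k]}+\tau P^{[k]})^{-1}.
\end{equation}
Independent standard normal variables are added to reach dimension $p$. Each of them counts as a separate cell and family, with no links.

\appendix

\section{Proofs of the theorems}

\subsection{Preliminaries}

We drop the index $k$ when a statement holds for each population. Let $N=\widehat\Sigma-\Sigma_0$. By Bernstein's inequality and a union bound, the event
\[
\|N^{[k]}\|_\infty+\|N^{[k]}\Theta_0^{[k]}\|_\infty\le C\lambda_0\quad\text{for all }k
\]
has probability tending to one, where $C$ depends only on the eigenvalue bounds. We work on this event.

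\paragraph{The remainder}
Expanding the de-biased estimator gives
\[
\Upsilon=-\Delta\Sigma_0\Delta-\Delta N\Theta_0-\Theta_0N\Delta-\Delta N\Delta,
\]
and hence
\begin{equation}\label{rem}
\|\Upsilon+\Delta\Sigma_0\Delta\|_\infty\le C\lambda_0\big(\opn\Delta+\opn\Delta^2\big).
\end{equation}
Validity therefore follows if, for some $u=o(\sqrt n/\log\bar p)$,
\begin{equation}\label{crit}
\opn\Delta\le Cu\lambda,\qquad \max_i\|\Delta_i\|_2^2\le Cu\lambda^2 .
\end{equation}
Indeed, then $\|\Upsilon\|_\infty\le Cu\lambda^2=o(n^{-1/2})$ and $\|\Delta\|_\infty\to0$. The entry $(\Theta_0N\Theta_0)_{ij}$ is an average of i.i.d.\ centred variables with variance $\Theta_{0ii}\Theta_{0jj}+\Theta_{0ij}^2\ge L^{-2}$ and bounded third absolute moments. Lyapunov's theorem and Slutsky's lemma give the limit of $\mathcal T_{ij}$.

\paragraph{Rescaling}
Put $Q=(\Sigma_0^+)^{1/2}\widehat W^{-1}$ and $\Theta_*=Q\Theta_0Q$. Then $\|Q-I\|_\infty\le C\lambda_0$. The matrix $\Theta_*$ has the same support as $\Theta_0$, and
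\begin{equation}\label{star}
\|\Theta_*-\Theta_0\|_2\le C\lambda_0,\qquad \opn{\Theta_*-\Theta_0}\le C\sqrt d\,\lambda_0 .
\end{equation}
Our arguments about the minimizer of (\ref{fgl}) use only that each input matrix is positive semidefinite and entrywise within $C\lambda_0$ of its target. They apply equally to the correlation matrices. If $\Delta_R$ is the error on that scale, the error of the weighted estimator is
\[
\widehat W^{-1}\Delta_R\widehat W^{-1}+(\Theta_*-\Theta_0).
\]
By (\ref{star}), Theorems \ref{global} and \ref{safe} carry over. For unit variances and $\|\Delta_R\|_\infty\le C\lambda$, this error is entrywise within $C\lambda_0$ of $\Delta_R$ and has no new non-zero entries outside $E_k$. This is all that the last step of the proof of Theorems \ref{unsafe} and \ref{cliques} requires. So we treat only the unweighted estimator.

\paragraph{Optimality conditions}
The objective (\ref{fgl}) is strictly convex. For small $u>0$, it is at least $\sum_k\{tr(W_k\Theta^{[k]})-\log\det\Theta^{[k]}\}$, with the positive-definite matrices $W_k=\widehat\Sigma^{[k]}-u(\widehat\Sigma^{[k]})^-$. Hence it has a unique minimizer, characterized by
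\begin{equation}\label{kkt}
(\Theta^{[k]})^{-1}-\widehat\Sigma^{[k]}=Z^{[k]}:=\lambda U^{[k]}+\rho\sum_{l\ne k}V^{[kl]} .
\end{equation}
Here $U^{[k]}$ and $V^{[kl]}=-V^{[lk]}$ are symmetric with zero diagonal. Their other entries are subgradients of $|\cdot|$ at $\Theta^{[k]}_{ij}$ and $\Theta^{[k]}_{ij}-\Theta^{[l]}_{ij}$, respectively. In particular, $\|Z^{[k]}\|_\infty\le(1+r)\lambda$. If some off-diagonal entries are constrained to vanish, a minimizer still exists, and (\ref{kkt}) holds on the free entries.

\paragraph{A local expansion}
Let $S$ be a symmetric set of pairs, and let $Y$ be supported on $S$. Denote by $\cG_SY$ the unique $X$ supported on $S$ with $(\Sigma_0X\Sigma_0)_S=Y$, and put $\cM_SY=\Sigma_0(\cG_SY)\Sigma_0$. Norms of these operators are taken with respect to $\|\cdot\|_\infty$. The first and last inequalities of Condition \ref{c3} say that
\[
\|(\cM_{E_k}Y)_{E_k^c}\|_\infty\le(1-\alpha)\|Y\|_\infty\ \text{ for all }Y,\qquad \|\cG_{E_k}\|\le L,
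\]
where $Y$ need not be symmetric. The next lemma is a form of the fixed-point argument in \cite{RWRY}.

\begin{lem}\label{local}
Let $S$ contain the support of $\Theta_0$ and have at most $u$ elements per row. Suppose that $\opn{\Sigma_0}\le L$ and $\|\cG_S\|\le L$. There are $c,C$, depending only on $L$, with the following property. If $Y$ is symmetric, supported on $S$, and $u\|Y\|_\infty\le c$, then exactly one positive-definite $\Theta$ supported on $S$ satisfies $(\Theta^{-1}-\Sigma_0)_S=Y$. Moreover,
\[
\|\Theta-\Theta_0+\cG_SY\|_\infty+\|\Theta^{-1}-\Sigma_0-\cM_SY\|_\infty\le Cu\|Y\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Consider the symmetric $X$ supported on $S$ with $\|X\|_\infty\le2L\|Y\|_\infty$. For small $c$ we have $\opn{\Sigma_0}\opn X\le1/2$. Thus $\Theta_0+X$ is positive definite, and
\[
\mathcal R(X):=(\Theta_0+X)^{-1}-\Sigma_0+\Sigma_0X\Sigma_0=\sum_{l\ge2}(-\Sigma_0X)^l\Sigma_0
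\]
satisfies $\|\mathcal R(X)\|_\infty\le C\opn X\|X\|_\infty\le Cu\|Y\|_\infty^2$. The required equation is $X=\cG_S(\mathcal R(X)_S-Y)$. For small $c$, the right side maps this set of matrices into itself. Brouwer's theorem gives a solution, and both bounds follow from the bound on $\mathcal R$. Any solution minimizes the strictly convex function $tr((\Sigma_0+Y)\Theta)-\log\det\Theta$ over matrices supported on $S$, so it is unique.
\end{proof}

\subsection{Proof of Theorem \ref{global}}

We expand around $\Theta_*$. The matrix $\widehat\Sigma-\Theta_*^{-1}=\widehat\Sigma-Q^{-1}\Sigma_0Q^{-1}$ has zero diagonal, and its entries are at most $C\lambda_0\le\lambda/2$ in absolute value.

Let $S$ be the off-diagonal part of $\bigcup_kE_k$. Let $X=(X^{[1]},\dots,X^{[K]})$ be a symmetric perturbation, with entrywise norms taken over all $K$ matrices. Outside $S$, the penalty increases by at least $\lambda\|X^-_{S^c}\|_1$. On $S$, it decreases by at most $(1+r)\lambda\|X_S\|_1$. For $\|X\|_F\le c$, the function $-\log\det$ is uniformly strongly convex on the segment from $\Theta_*$ to $\Theta_*+X$. So the objective increases by at least
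\[
c\|X\|_F^2+\tfrac\lambda2\|X^-\|_1-(2+r)\lambda\|X_S\|_1
\ \ge\ c\|X\|_F^2+\tfrac\lambda2\|X^-\|_1-(2+r)\lambda\sqrt{Ks}\,\|X\|_F .
\]
This is positive on a sphere $\|X\|_F=C\sqrt s\lambda=o(1)$. By convexity, $X=\widehat\Theta-\Theta_*$ lies inside that sphere. The same inequality then gives $\|X^-\|_1\le Cs\lambda$. Since $\opn{X^{[k]}}\le\|X\|_F+\|X^-\|_1$ and $d\le s$, both bounds follow from (\ref{star}). Validity follows from (\ref{crit}) with $u=s$. \qed

\subsection{Proof of Theorem \ref{safe}}

Minimize (\ref{fgl}) subject to each $\Theta^{[k]}$ being supported on $E_k$. The solution $\widetilde\Theta^{[k]}$ satisfies (\ref{kkt}) on $E_k$. It is therefore the matrix of Lemma \ref{local} with $Y=(N^{[k]}+Z^{[k]})_{E_k}$. Hence $\|\widetilde\Theta^{[k]}-\Theta_0^{[k]}\|_\infty\le C\lambda$, and for $(i,j)\notin E_k$,
\[
\big|\big((\widetilde\Theta^{[k]})^{-1}-\widehat\Sigma^{[k]}\big)_{ij}\big|\le(1-\alpha)(1+r)\lambda+C\lambda_0+Cd\lambda^2<(1-r)\lambda
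\]
for large $A$ and $n$. The fusion term in (\ref{kkt}) is at most $r\lambda$ in absolute value. Keeping all $V^{[kl]}$ fixed, we can thus choose $U^{[k]}_{ij}\in[-1,1]$ outside $E_k$ so that (\ref{kkt}) holds everywhere. So $\widetilde\Theta^{[k]}=\widehat\Theta^{[k]}$, and (\ref{crit}) holds with $u=d$. \qed

\subsection{Two lemmas on the reference covariance}

Write $\bar\cG_S$ and $\bar\cM_S$ for the operators defined from $\bar\Sigma$. The matrix $\bar\Sigma$ has no entries between cells of even and odd depth. Thus $X\mapsto\bar\Sigma X\bar\Sigma$ acts separately on pairs of equal parity, which include $H$, and on pairs of mixed parity, which include the links. The operators $\bar\cG_S$ and $\bar\cM_S$ split in the same way.

The characters of $\mathbb V^{h+1}$, placed on the individual cells, form an orthogonal basis. Since $\xi_v\ne0$, the character $\phi_v$ determines $w,\xi_u,\omega_t$ and $\xi_v$, and hence the cell $v$. So the vectors $\phi_v,\one_v,\one_{v'}$ in (\ref{ref}) are distinct basis vectors. On each such triple, $\bar\Sigma$ acts as
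\begin{equation}\label{block}
\begin{pmatrix}1&\gamma_t\hat f_{\xi_v}&0\\ \gamma_t\hat f_{\xi_v}&1&\kappa\\0&\kappa&1\end{pmatrix},
\end{equation}
where the last row and column are absent if $v$ has no twin. All other basis vectors are fixed by $\bar\Sigma$. They include the constants on cells of depth $0$ and $1$, and every non-constant character that depends only on $x_0$.

\begin{lem}\label{bounds}
Suppose that $\epsilon\le1/6$ and $\kappa+\epsilon<1$.
\begin{enumerate}
\item[(i)] The eigenvalues of $\bar\Sigma$ are within $\kappa+\epsilon$ of $1$, and $\bar\Theta$ is supported on $H$. The norms $\opn{\bar\Sigma}$, $\opn{\bar\Theta}$ and $\|\bar\cG_S\|$ are bounded uniformly in $J$ and in all symmetric unions $S$ of blocks (cell)$\times$(cell).
\item[(ii)] If $Y$ is supported on $H$, then $\|(\bar\cM_HY)_{H^c}\|_\infty\le3\epsilon\|Y\|_\infty$.
\item[(iii)] If $S$ is the set of twin links and $Y$ is supported on $S$, then $\|(\bar\cM_SY)_{S^c}\|_\infty\le\max(\kappa,\epsilon)\|Y\|_\infty$.
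\end{enumerate}
\end{lem}

\begin{proof}
(i) The first two claims follow from (\ref{block}), since each triple lies in one family. Passing to the normalized character basis preserves the space of matrices supported on $S$. It changes the norms in question by factors depending only on $q$. In that basis, $\bar\Sigma$ is block diagonal with blocks of size at most $3$. The map $X\mapsto(\bar\Sigma X\bar\Sigma)_S$ is a principal submatrix of its Kronecker square. So this map has blocks of size at most $9$ and eigenvalues at least $(1-\kappa-\epsilon)^2$. The bounds follow.

(ii) Let $W(u)=(\bar\Theta-u\,\bar\cG_HY)^{-1}$ for small real $u$. Then $W'(0)=\bar\cM_HY$, which equals $Y$ on $H$. Take two cells that share no family. If no chain of families connects them, their block of $W(u)$ vanishes. Otherwise, join them by a shortest sequence $v_0,\dots,v_l$, with $l\ge2$, in which consecutive cells share a family.

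Families are attached to one another at single cells, following the forest of grandparents. Each interior cell of the sequence therefore separates the earlier cells from the later ones. The Schur complement formula, which does not require symmetry, gives
\[
W_{v_0v_l}=W_{v_0v_1}W_{v_1v_1}^{-1}W_{v_1v_2}\cdots W_{v_{l-1}v_{l-1}}^{-1}W_{v_{l-1}v_l}.
\]
Differentiate at $u=0$, where the diagonal blocks are identity matrices. There are $2l-1$ terms, each containing one block of $Y$ and at least $l-1$ off-diagonal blocks of $\bar\Sigma$. Leaves and twins belong to only one family and cannot be interior, so no block with coefficient $\kappa$ occurs. Every other off-diagonal block has absolute row and column sums at most $\epsilon$. The resulting bound is $(2l-1)\epsilon^{l-1}\|Y\|_\infty\le3\epsilon\|Y\|_\infty$.

(iii) Under $\bar\Sigma$, a twin $v'$ is correlated only with itself and its leaf $v$. It belongs to one link $(u,v')$. Hence the only non-zero even--odd blocks of $\bar\Sigma Y\bar\Sigma$ are
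\[
\bar\Sigma_{wu}Y_{uv'}\ \text{ at }(w,v'),\qquad \bar\Sigma_{wu}Y_{uv'}\bar\Sigma_{v'v}\ \text{ at }(w,v),
\]
for cells $w$ of even depth. The block at $(u,v')$ is $Y_{uv'}$. The others are bounded entrywise by $\max(\kappa,\epsilon)\|Y\|_\infty$. The odd--even blocks are treated in the same way. Thus $\bar\cG_SY=Y$, and the claim follows.
\end{proof}

\begin{lem}\label{exact}
Let $Z_F$ equal $z_tF$ on the links of level $t$, $z'F$ on the twin links, and zero elsewhere. Fix $\kappa$ and a bound on $|z_t|$, $|z'|$ and $|\gamma_t|$. For small $\eta$, there is a symmetric matrix $D$ with bounded entries, supported on the links, such that $\bar\Sigma D\bar\Sigma=-Z_F$. Uniformly in $J$ and $h$,
\begin{equation}\label{FD}
F_{ij}D_{ij}=\begin{cases}
-\gamma_t\mu^0_{t+1}c_{ij}-z_t+O(\eta^2)&\text{on level }t<2J,\\
\mu^0_{2J}+O(\eta^2)&\text{on the leaf links},
\end{cases}
\end{equation}
where $c_{ij}\in\{\frac12,\frac32\}$. The entries of each level-$0$ block of $D$ have mean $-z_0/2$. If $i$ and $j$ have the same position in two root cells, then $D_i=D_j=\bar\Sigma D_i$.
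\end{lem}

\begin{proof}
On a link $(w,u)$ of level $t<2J$, put
\[
D(x,x')=(-1)^{\xi_u\cdot x_0}\big\{\beta_t\big(f(x_{\omega_t}+x_0')-\tfrac12\big)+\mu_t\big\}.
\]
Put $D=\mu_{2J}F$ on the leaf links and $D=\mu'F$ on the twin links. For a descending path $w,u,v$ in one copy, with $w$ of depth $t$, let $\psi$ be the character $(-1)^{\xi_v\cdot x_0}$ on the cell $u$. By (\ref{fourier}), $D$ is the sum of the matrix
\[
\mu_0\sum_{(w,u)\text{ of level }0}\one_w\one_u^T+\sum_{\text{paths}}\big(\beta_t\hat f_{\xi_v}\phi_v+\mu_{t+1}\one_v+\mu'\one_{v'}\big)\psi^T
\]
and its transpose. Terms with $v'$ appear only when $v$ has a twin. The matrix $Z_F$ has the same form, with $(\beta_t,\mu_t)$ replaced by $(z_t,z_t/2)$ for $t<2J$, and $(\mu_{2J},\mu')$ replaced by $(z_{2J},z')$.

Since $\bar\Sigma\psi=\psi$, (\ref{block}) shows that $\bar\Sigma D\bar\Sigma=-Z_F$ holds if $\mu_0=-z_0/2$ and
\begin{align*}
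\beta_t+\gamma_t\mu_{t+1}&=-z_t&&(0\le t<2J),\\
\mu_{t+1}+\gamma_t\eta^2\beta_t&=-z_{t+1}/2&&(0\le t<2J-1),\\
\mu_{2J}+\gamma_{2J-1}\eta^2\beta_{2J-1}+\kappa\mu'&=-z_{2J},\\
\mu'+\kappa\mu_{2J}&=-z'.
\end{align*}
The last equation is omitted when there are no twins. These equations split into systems of size two or three, with determinants at least $1-\kappa^2-\epsilon^2$. Their solutions are bounded and satisfy $\mu_t=\mu_t^0+O(\eta^2)$. On level $t<2J$,
\[
F_{ij}D_{ij}=-\gamma_t\mu_{t+1}f\,(f-\tfrac12)-z_t+f\,(\mu_t+z_t/2),
\]
which gives (\ref{FD}).

On level $0$ we have $\xi_u=0$, so each block has mean $\mu_0$. The block depends on $\omega$ only through $\omega_0$, which is determined by the cell of depth one. Hence $D_i=D_j$. This column is supported on the cells of depth one, where it depends only on $x_0'$. It is therefore fixed by $\bar\Sigma$.
\end{proof}

\subsection{Proof of Theorems \ref{unsafe} and \ref{cliques}}

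\paragraph{Step 1: choice of the constants}
The numbers $z_t$ and $\gamma_t$ take finitely many values, none depending on $\nu$, $h$ or $J$. Let $D^{[k]}$ be given by Lemma \ref{exact}, for $k=1$ in Design I and for $k=1,2$ in Design II. Take $\nu$ so large that $3\epsilon(1+r)\le1/2$, that $\kappa+3\epsilon<1-\alpha$ in Design I, and that $\epsilon\le\delta/2$ in Design II. Since $g/2-(1+r)=M+1$, by (\ref{FD}) we may also require
\begin{equation}\label{margins}
\begin{aligned}
F_{ij}D_{ij}&\ge M&&\text{on levels }t<2J\text{ with }\gamma_t\ne0,\\
F_{ij}D_{ij}&\ge\mu^0_{2J}/2>0&&\text{on the leaf links in Design I},\\
(r-1)/2\le F_{ij}D_{ij}&\le r&&\text{on the levels not owned, in Design II}.
\end{aligned}
\end{equation}

Next fix an integer $h\ge\max(2,b^{2/\delta})$. From now on, $C$ may depend on these choices, but not on $J$, $\tau$, $A$ or a further constant $c_0>0$. We choose the last three so that
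\[
\theta:=\tau+1/A+c_0
\]
is sufficiently small. Finally, choose $J$ such that $c_0/h<m\lambda\le c_0$. Then $m\to\infty$ and $m=o(\sqrt n)$.

For part (a), take $h_1=2$ and $h_t=1$ for the other odd $t$, so that $m'=2$. For part (b), take all $h_t=h$, so that $m'=m$. The construction uses at most $3qb^{2J}mm'\le3qm^{1+\delta}m'$ variables, and each $E_k$ has rows of bounded size. For large $n$, the number of variables and $s$ are thus at most $n^{1/2+\delta}$ in (a), and at most $n^{1+\delta}$ in (b).

\paragraph{Step 2: the conditions hold}
By (\ref{block}), $\bar\Theta^{[k]}$ is supported on $E_k$. By (\ref{model}), Lemma \ref{bounds}(i) and a Neumann series, $\opn{\Sigma_0^{[k]}-\bar\Sigma^{[k]}}\le C\tau$. The support of $\Theta_0^{[k]}$ is exactly $E_k$. Its non-zero entries have absolute value at least $\tau/2$, and they have sign $F$ on links. Condition \ref{c1} holds, as does the eigenvalue claim of Theorem \ref{cliques}. For $S=E$, and for $S=E_k$ in Design I, another Neumann series gives
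\begin{equation}\label{pert}
\|\cG_S-\bar\cG_S\|+\|\cM_S-\bar\cM_S\|\le C\tau .
\end{equation}

In Design I, Lemma \ref{bounds}(ii) and (iii) bound the irrepresentability constant of population 1 by $\max(\kappa,3\epsilon)+C\tau\le1-\alpha$. For the other populations it is at most $C\tau$. In Design II, $E_k$ is a union of disjoint cliques of bounded size, so $\cG_{E_k}Y=\Theta_0Y\Theta_0$ and $\cM_{E_k}Y=Y$. Thus Condition \ref{c3} holds in both designs, with margin $1$ in the second.

\paragraph{Step 3: a modified problem}
We will show that the FGL obeys the following inequalities on the links.
\begin{itemize}
\item Design I: $F_{ij}\Theta^{[1]}_{ij}\ge0$. For $k\ge2$, the quantity $F_{ij}(\Theta^{[1]}_{ij}-\Theta^{[k]}_{ij})$ is non-positive on the leaf links and non-negative on all other links.
\item Design II: $F_{ij}\Theta_{ij}^{[k]}\ge F_{ij}\Theta_{ij}^{[l]}\ge0$, where $k$ owns the level and $l$ does not.
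\end{itemize}
In (\ref{fgl}), replace each absolute value whose sign is prescribed here by the corresponding linear function. The modified objective is convex and nowhere exceeds the original one. The two agree wherever the prescribed inequalities hold.

Every subgradient of the modified penalty satisfies $\|Z^{[k]}\|_\infty\le(1+r)\lambda$. On the links, it equals $\lambda Z_F^{[k]}$ for $k=1$ in Design I and for $k=1,2$ in Design II.

Minimize the modified objective over matrices supported on $E$. To see that a minimizer exists, drop the remaining absolute values, and let $Z_{\rm lin}^{[k]}$ be the coefficients of the linear terms. Lemma \ref{local} applies because $m\lambda\le c_0$. It gives a positive-definite $W_k$ equal to $\widehat\Sigma^{[k]}+Z^{[k]}_{\rm lin}$ on $E$. So the objective is at least $\sum_k\{tr(W_k\Theta^{[k]})-\log\det\Theta^{[k]}\}$, which has compact sublevel sets.

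The minimizer $\widetilde\Theta^{[k]}$ satisfies (\ref{kkt}) on $E$, with a subgradient $Z^{[k]}$ of the modified penalty. Lemma \ref{local} with $Y=(N^{[k]}+Z^{[k]})_E$, together with (\ref{pert}), yields
\begin{equation}\label{expand}
\big\|\widetilde\Theta^{[k]}-\Theta_0^{[k]}+\bar\cG_EZ_E^{[k]}\big\|_\infty
+\big\|(\widetilde\Theta^{[k]})^{-1}-\widehat\Sigma^{[k]}-\bar\cM_EZ_E^{[k]}\big\|_\infty\le C\theta\lambda .
\end{equation}
Put $\widetilde\Delta^{[k]}=\widetilde\Theta^{[k]}-\Theta_0^{[k]}$, so that $\|\widetilde\Delta^{[k]}\|_\infty\le C\lambda$. Whenever $D^{[k]}$ is defined, Lemma \ref{exact} identifies the mixed-parity parts of $\bar\cG_EZ_E^{[k]}$ and $\bar\cM_EZ_E^{[k]}$ as $-\lambda D^{[k]}$ and $\lambda Z_F^{[k]}$. For $k\ge2$ in Design I, both operators are the identity. Hence, on the links,
\begin{equation}\label{onlinks}
\begin{aligned}
|\widetilde\Delta^{[k]}_{ij}-\lambda D^{[k]}_{ij}|&\le C\theta\lambda&&\text{whenever $D^{[k]}$ is defined},\\
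|\widetilde\Delta^{[k]}_{ij}|&\le(1+r+C\theta)\lambda&&\text{for $k\ge2$ in Design I}.
\end{aligned}
\end{equation}

\paragraph{Step 4: the modified solution is the FGL}
Outside $E$, the mixed-parity part of $\bar\cM_EZ_E^{[k]}$ vanishes. By Lemma \ref{bounds}(ii), the other part is at most $3\epsilon(1+r)\lambda\le\lambda/2$ in absolute value. By (\ref{expand}), the entries of $(\widetilde\Theta^{[k]})^{-1}-\widehat\Sigma^{[k]}$ outside $E$ are thus smaller than $\lambda$ in absolute value. All $K$ matrices vanish there, so (\ref{kkt}) holds there with $V^{[kl]}_{ij}=0$. Hence $\{\widetilde\Theta^{[k]}\}$ minimizes the modified objective without constraints.

It remains to check the prescribed inequalities. On levels $t<2J$, all true entries vanish, and the inequalities follow from (\ref{margins}) and (\ref{onlinks}). On a leaf or twin link, a population for which the link is a true edge has $F_{ij}\widetilde\Theta_{ij}\ge\tau/2-C\lambda$. The other populations have entries of order $\lambda\to0$. This gives the prescribed order. The required signs of the small entries on the leaf links follow from the last two lines of (\ref{margins}).

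The two objectives therefore agree at $\{\widetilde\Theta^{[k]}\}$. Consequently $\widetilde\Theta^{[k]}=\widehat\Theta^{[k]}$ and $\widetilde\Delta^{[k]}=\Delta^{[k]}$.

\paragraph{Step 5: the failures}
For (a), let $i$ and $j$ have the same position in the two root cells. Then $(i,j)\notin E$, so $\Theta^{[k]}_{0ij}=0$ for every $k$. Column $i$ of $E$ consists of $mq$ entries on level $0$ and boundedly many others, and so does column $j$. For large $m$, (\ref{onlinks}) shows that $\Delta_i^{[1]}$ and $\Delta_j^{[1]}$ are both within Euclidean distance $C\theta\lambda\sqrt m$ of $\lambda D_i^{[1]}$. By Lemma \ref{exact} and (\ref{margins}),
\[
(\Delta^{[1]}\Sigma_0^{[1]}\Delta^{[1]})_{ij}\ge(M^2-C\theta)\,mq\lambda^2 .
\]
For $k\ge2$, in either design, the level-$0$ entries of $\Delta^{[k]}$ are at most $(1+r+C\theta)\lambda$ in absolute value, and $\|\bar\Sigma^{[k]}\|_2\le2$. So
\[
|(\Delta^{[k]}\Sigma_0^{[k]}\Delta^{[k]})_{ij}|\le\{2(1+r)^2+C\theta\}\,mq\lambda^2 .
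\]
Since $\opn{\Delta^{[k]}}\le Cm\lambda$, the right side of (\ref{rem}) is at most $C\theta m\lambda^2$. Recall that $M^2=4K^2(1+r)^2$ and $|a_1|=\max_k|a_k|$. For small $\theta$, we obtain
\[
\sqrt n\,\Big|\sum_ka_k\Upsilon^{[k]}_{ij}\Big|\ge|a_1|\sqrt n\,m\lambda^2\ge\frac{|a_1|c_0A}{h}\sqrt{\log\bar p}\to\infty .
\]
The linear term of $\mathcal T_{ij}$ is $O_p(1)$, and $\hat\sigma_{ij}$ is bounded above and away from zero. Hence $|\mathcal T_{ij}|\to\infty$ in probability.

For (b), consider the $mq\times mq$ submatrix of $\Delta^{[1]}$ with rows in the root cells and columns in the cells of depth one. By Lemma \ref{exact} and (\ref{onlinks}), the mean of its entries is within $C\theta\lambda$ of $-(1+r)\lambda/2$. Testing against constant unit vectors gives
\[
\|\Delta^{[1]}\|_2\ge\frac{mq\lambda}{4}\ge\frac{qc_0}{4h},
\]
which completes the proof. \qed

\end{document}
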